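# Bin-wise Consistent Weighted Sampling Learns Decision Trees at a Nearly Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The min-max kernel has no tuning parameter, yet in experiments it often beats the tuned RBF kernel, and its variants approach boosted trees. Bin-wise consistent weighted sampling (BCWS) estimates this kernel with a bias, yet it loses no accuracy. In this paper, we give a learning theory for these observations. In any fixed dimension, for data with a density bounded above and below on $[1,2]^D$, ridge regression on $M$ hashes of $n$ examples learns every decision tree with $s$ leaves to error $\tilde O(s/\min\{n,M\})$. This holds for squared error with noiseless labels, and for excess classification error with bounded label noise. Up to logarithmic factors, no learning algorithm needs fewer examples. In contrast, every radial kernel has squared error $\Omega(n^{-1/D})$ on a tree with two leaves. In high dimension, we show that the bias of BCWS is an advantage. When $n$ is a large power of $D$, the exact min-max kernel has squared error $\Omega(n^{-1/2})$ on that same tree, while BCWS with small bins comes close to $1/n$.

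## 1 Introduction

For vectors $x,y\in\mathbb R^D$ with nonnegative entries, the min-max (or weighted Jaccard) similarity is

$$J(x,y)=\frac{\sum_{i=1}^D\min(x_i,y_i)}{\sum_{i=1}^D\max(x_i,y_i)}.\tag{1}$$

Its empirical record as a kernel is strong [13, 14]. It frequently outperforms the best-tuned RBF kernel, and tunable versions are competitive with boosted trees. Li, Li and Zhang [14] found that hashing only small bins of coordinates preserves this accuracy and sometimes slightly improves it. We are not aware of a theoretical explanation for these findings.

### 1.1 Consistent Weighted Sampling (CWS)

CWS [17, 11] is a random hash function under which $x$ and $y$ collide with probability $J(x,y)$. Ioffe's version draws $r_i,c_i\sim Gamma(2,1)$ and $\zeta_i\sim Uniform(0,1)$, computes

$$t_i=\lfloor \log x_i/r_i+\zeta_i\rfloor,\qquad a_i=\log c_i-r_i(t_i+1-\zeta_i),$$

and returns $(i^*,t_{i^*})$ with $i^*=\arg\min_i a_i$. The dart version [21, 5] returns the first point of a uniform random sequence that falls under the graph of $x$.

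Throughout, the data lie in $[1,2]^D$. Bounded features can be mapped there by increasing transformations, which preserve decision trees. Besides the collision probability, our upper bounds use one property shared by both versions: a hash partitions the cube into finitely many axis-parallel boxes, its *cells*. For Ioffe's version this holds because each $a_i$ is a nonincreasing step function of $x_i$.

### 1.2 From Similarity Estimation to Learning

BCWS applies CWS to a random bin $B$ of $b$ coordinates. Its collision probability is

$$J_b(x,y)=\mathbb E_B\,J(x_B,y_B),$$

which in general differs from $J=J_D$. The analysis in [14] bounds this difference when the weights are evenly spread. We instead analyze the predictor trained on the hashes, without asking that $J_b$ be close to $J$.

The difficulty is that trees are discontinuous, so they lie outside the reproducing kernel Hilbert space (RKHS) of $J_b$. Approximating one step to squared error $\varepsilon$ takes squared norm of order $1/\varepsilon$. Margin bounds therefore stop at $\varepsilon+1/(\varepsilon n)\ge n^{-1/2}$.

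### 1.3 Learning with Bin-wise CWS

---
**Algorithm 1:** Ridge regression on BCWS features.

1. For $j=1$ to $M$, independently: draw a uniformly random set of $b$ coordinates and a CWS hash on that set.
2. Let $z(x)$ be the concatenated one-hot codes of the $M$ hash values, divided by $\sqrt M$.
3. Return $\hat g=\langle \hat w,z\rangle$, where $\hat w$ minimizes $\frac1n\sum_{i}(Y_i-\langle w,z(X_i)\rangle)^2+\lambda\|w\|_2^2$.

---

The case $b=D$ is ordinary CWS. We write $M=\infty$ for kernel ridge regression with $J_b$. The bins must be re-randomized. With one fixed partition, every predictor is additive over the bins and misses interactions between them.

We answer three questions.

1. ***How well does Algorithm 1 learn trees?*** For fixed $D$ and $b=D$, its error is $\tilde O(s/\min\{n,M\})$ on all trees with $s$ leaves (Theorem 3). One value of $\lambda$ serves for all $s$. The rate is optimal up to logarithmic factors (Theorem 5).
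2. ***Can a tuned RBF kernel do the same?*** Not in squared error. Every radial kernel suffers the curse of dimensionality on a single split (Theorem 6).
3. ***What does binning cost?*** In high dimension it can help. Small bins nearly square the error of the exact kernel (Theorem 7).

The table shows the squared error for a single noiseless split under uniform data.

| Method | Fixed $D$ | $n=D^p$, fixed $p$ |
|---|---|---|
| Any radial kernel | $\Omega(n^{-1/D})$ | not studied here |
| Exact min-max kernel | $\tilde O(1/n)$ | $\Omega(n^{-1/2})$ and $\tilde O(\sqrt{D/n})$ |
| BCWS, fixed $b$, $M=n$ | $\tilde O(1/n)$ | $\tilde O(D^{(b+1)/2}/n)$ |

## 2 Trees, Kernels, and Random Features

The $\ell_1$-Laplace kernel is known to be an average over random trees [15, 3]. Regression rates of $n^{-2/3}$, up to logarithms, are known for tensor-product Sobolev spaces [16, 20] and for bounded Hardy–Krause variation [9]. With noisy real-valued labels, estimators that are linear in the labels are suboptimal for functions with jumps [7]. Our results show that this obstacle disappears for classification of trees with bounded noise. Features designed for trees, such as indicators of all dyadic boxes, can also reach the rate $\tilde O(s/n)$ through a margin bound. As explained in Section 1.2, that argument is unavailable for the min-max kernel.

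For the min-max kernel itself, earlier theory concerns hashing time and estimation error [11, 14, 5, 22]. The guarantee for hashed kernel ridge regression in [12] takes about $1/\lambda$ hashes. We need about $\lambda^{-1/2}$.

We borrow several ideas. These are hyperbolic cross approximation [8], the analysis of random features through leverage scores [2, 19], pointwise deviation bounds for plug-in classifiers [1], and lower bounds by dimension counting [4]. High-dimensional limits of rotation-invariant kernels were established in [10, 6]. Theorem 7 is related to the observation in [10] that the high-order part of a kernel acts as an extra ridge penalty.

**Setting.** The examples $(X_i,Y_i)$ are i.i.d., with $X\sim\mu$, $|Y|\le1$, $\eta(x)=\mathbb E[Y|X=x]$ and $Var(Y|X)\le\sigma^2$. We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$, $\|\cdot\|$ for the Lebesgue $L^2$ norm on the cube, and $\|\cdot\|_{\mathcal H}$ for the RKHS norm of $J_b$. Let $P_k=\binom Dk$.

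A function has *order* $b$ if it is a sum of bounded functions of at most $b$ coordinates each. Lemma 1 and Theorems 2 and 3 assume that, for all $g$ of order $b$,

$$\kappa^{-1}\|g\|^2\le\|g\|_\mu^2\le\kappa\|g\|^2.\tag{2}$$

This holds if $\mu$ has a density between $1/\kappa$ and $\kappa$. It holds with $\kappa=1$ if the coordinates are uniform and $2b$-wise independent.

A *tree of order* $k$ is an axis-parallel decision tree that queries at most $k$ distinct coordinates on each path. Every tree has order $D$. An *ensemble* is a finite sum $h=\sum_t h_t$ of such trees. We put $V(h)=\sum_t\|a^{(t)}\|_2$, where $a^{(t)}$ lists the leaf values of $h_t$. Thus $V(h)^2\le s$ for any convex combination of trees with $s$ leaves and values in $[-1,1]$.

## 3 Upper Bounds: Learning from Hashes

### 3.1 The Function Space of the Min-Max Kernel

Let $e_0=1$ and $e_\nu(x)=\sqrt2\cos(\pi\nu(x-1))$ for $\nu\ge1$. Define

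$$r(x,y)=\sum_{\nu\ge0}\frac{e_\nu(x)e_\nu(y)}{\max(1,\nu)^2},\qquad R_k(x,y)=\frac1{P_k}\sum_{|u|=k}\ \prod_{i\in u}r(x_i,y_i).$$

We write $K\preceq K'$ when $K'-K$ is positive semidefinite.

**Theorem 1.** *For $1\le k\le b\le D$, on $[1,2]^D$,*

$$\tfrac12(120e)^{-k}R_k\ \preceq\ J_b\ \preceq\ 16\cdot3^b\,R_b.$$

*In particular, the RKHS of $J$ is the Sobolev space $H^1_{mix}=\bigotimes_{i=1}^DH^1[1,2]$, with an equivalent norm.*

### 3.2 Theoretical Results

For $0<\lambda\le1/2$ and a sufficiently large absolute constant $C_0$, put

$$A_\lambda(h)=\inf_{g\in\mathcal H}\big\{\|h-g\|_\mu^2+\lambda\|g\|_{\mathcal H}^2\big\},\qquad \Lambda_k=\big(C_0(k+\log\tfrac1\lambda)\big)^{C_0k}.$$

The next lemma applies both to the target tree and to the hashes.

**Lemma 1.** *Let $h=\sum_Qa_Q1_Q$, where the boxes $Q$ are disjoint and each constrains at most $k\le b$ coordinates. Then*

$$A_\lambda(h)\le\kappa\Lambda_k\|a\|_2^2\sqrt{\lambda P_k}.$$

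For labels in $\{-1,1\}$, let $\mathcal E(\hat g)$ be the misclassification probability of $\mathrm{sign}\,\hat g$ minus the Bayes error.

**Theorem 2.** *Let $N=\min\{1/\lambda,\ \kappa\Lambda_b\sqrt{P_b/\lambda}\}$. If $\min\{n,M\}\ge140N\log(1/\lambda)$, then*

$$\mathbb E\|\hat g-\eta\|_\mu^2\le20A_\lambda(\eta)+4\sigma^2N/n+12\lambda.$$

*If moreover $Y\in\{-1,1\}$, $|\eta|\ge\gamma>0$ almost surely, and $\gamma^2n\ge140N\log(1/\lambda)$, then*

$$\mathbb E\,\mathcal E(\hat g)\le 80A_\lambda(\eta)/\gamma+3\lambda.$$

The second bound has no term $N/n$. We may therefore take $\lambda$ nearly as small as $n^{-2}$, which gives our main result.

**Theorem 3.** *Fix $b,\kappa,\gamma$, and let $m=\min\{n,M\}\ge2$. Let $\mathrm{Err}$ denote either $\mathbb E\|\hat g-\eta\|^2_\mu$ when $\sigma=0$, or $\mathbb E\,\mathcal E(\hat g)$ when $Y\in\{-1,1\}$ and $|\eta|\ge\gamma$. There is a $\lambda$, depending only on $m,D,b,\kappa,\gamma$, such that for every ensemble $h$ of any order $k\le b$,*

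$$\mathrm{Err}\le O\big(\|\eta-h\|_\mu^2\big)+\tilde O\Big((1+V(h)^2)\frac{\sqrt{P_kP_b}}{m}\Big).\tag{3}$$

*Here $\tilde O$ hides a constant and a power of $\log m$, and neither depends on $D$.*

*With another choice of $\lambda$, the factor $\sqrt{P_kP_b}/m$ can be replaced by $\sqrt{P_k/m}$. The hidden factors then depend on $k$ and not on $b$.*

For fixed $b=D$, Eq. (3) gives

$$\mathrm{Err}\le\inf_{s}\ \inf_{h:\ s\text{ leaves},\ |h|\le1}\Big\{O(\|\eta-h\|_\mu^2)+\tilde O(s/m)\Big\}.$$

One least-squares fit on data-independent hashes thus competes with trees of every size. The second part of the theorem covers large bins, including CWS in any dimension.

Theorem 2 also covers smooth targets. For fixed $b=D$ and $\eta\in H^1_{mix}$, we have $A_\lambda(\eta)=O(\lambda)$. Taking $\lambda=n^{-2/3}$ gives the minimax rate $\tilde O(n^{-2/3})$ with only $\tilde O(n^{1/3})$ hashes.

**Running time.** With Ioffe's version, hashing one vector costs $O(bM)$, whatever the dimension.

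### 3.3 Arbitrary Distributions

Condition (2) excludes discrete data and data on low-dimensional sets. It can be dropped when the thresholds are randomly perturbed.

**Theorem 4.** *Fix $k\le b$, and let $\mu$ be any distribution on $[1,2]^D$. Let $h$ be a convex combination of trees of depth at most $k$ with values in $[-1,1]$. Only the thresholds are random. They are independent of the data, and along each path they are independent with densities at most $\rho$. If $Y_i=h(X_i)$, the predictor with $M=\infty$ and $\lambda\downarrow0$ satisfies*

$$\mathbb E\|\hat g-h\|_\mu^2\le\tilde O(\rho^kP_kP_b/n).$$

## 4 Lower Bounds: Other Learners and Other Kernels

In this section $\mu$ is uniform and the labels are noiseless.

### 4.1 Optimality

**Theorem 5.** *(a) For every learning algorithm and every $s\ge2$, some $\pm1$-valued tree with at most $s$ leaves forces expected misclassification error $\Omega(\min\{1,s/n\})$.*

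*(b) Let $\mathcal V$ be a random linear space of functions with $\mathbb E\dim\mathcal V\le m$, chosen without seeing labels. For $s\ge2^k$, some $\pm1$-valued tree $h$ of order $k$ with at most $s$ leaves has*

$$\mathbb E\inf_{g\in\mathcal V}\|h-g\|^2=\Omega\big(\min\{1,\ 2^{-k}sP_k/m\}\big).$$

Part (b) applies with $m=n+1$ to every fixed kernel, with any loss and an intercept. It applies with $m=2bM$ to Algorithm 1, because a hash has on average at most $b(1+\log2)$ cells in Ioffe's version and at most two in the dart version. Hence, for $b=k$ and squared error, the term $sP_k/\min\{n,M\}$ in Eq. (3) has the right dependence on each of $s$, $D$, $n$ and $M$.

### 4.2 Radial Kernels

Let $f(x)=\mathrm{sign}(x_1-3/2)$. For a kernel $K$, define

$$\varepsilon_n(K)=\mathbb E\inf_{\alpha}\Big\|f-\alpha_0-\sum_{i=1}^n\alpha_iK(X_i,\cdot)\Big\|^2.$$

This bounds from below the squared error of every kernel machine based on $K$.

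**Theorem 6.** *For each $D$ there is $c_D>0$ such that $\varepsilon_n(K)\ge c_Dn^{-1/D}$ for all $n$ and all bounded kernels $K(x,y)=\varphi(\|x-y\|_2)$.*

The profile $\varphi$, including its bandwidth, may be tuned to $n$ and to $f$.

### 4.3 Binning Can Beat the Exact Kernel

**Theorem 7.** *Fix an integer $p\ge1$ and let $n=D^p$. There is $c_p>0$ such that $\varepsilon_n(J)\ge c_pn^{-1/2}$ for all large $D$.*

By Theorem 3, BCWS with fixed $b$ and $M=n$ has error $\tilde O(n^{-1+(b+1)/(2p)})$ on the same problem. For $p>b+1$, the biased approximation beats the kernel it approximates by a power of $n$.

## 5 Conclusion

Linear models on consistent weighted samples learn decision trees at a nearly optimal rate, and binning can improve the rate as well as the running time. The results have several limits. They concern ridge regression on dense data in $[1,2]^D$, so the hinge loss and empty bins remain open. The power of $\log m$ in Eq. (3) grows with $b$. Theorems 6 and 7 concern squared error, and we do not claim the same separations for classification error.

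## References

[1] J.-Y. Audibert and A. Tsybakov. Fast learning rates for plug-in classifiers. *Ann. Statist.*, 2007.

[2] F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 2017.

[3] M. Balog, B. Lakshminarayanan, Z. Ghahramani, D. Roy and Y. W. Teh. The Mondrian kernel. *UAI*, 2016.

[4] A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.

[5] T. Christiani. DartMinHash: Fast sketching for weighted sets. arXiv:2005.11547.

[6] K. Donhauser, M. Wu and F. Yang. How rotational invariance of common kernels prevents generalization in high dimensions. *ICML*, 2021.

[7] D. Donoho and I. Johnstone. Minimax estimation via wavelet shrinkage. *Ann. Statist.*, 1998.

[8] D. Dũng, V. Temlyakov and T. Ullrich. *Hyperbolic Cross Approximation*. Birkhäuser, 2018.

[9] B. Fang, A. Guntuboyina and B. Sen. Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy–Krause variation. *Ann. Statist.*, 2021.

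[10] B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.

[11] S. Ioffe. Improved consistent sampling, weighted minhash and L1 sketching. *ICDM*, 2010.

[12] M. Kapralov, N. Nouri, I. Razenshteyn, A. Velingker and A. Zandieh. Scaling up kernel ridge regression via locality sensitive hashing. *AISTATS*, 2020.

[13] P. Li. Min-max kernels. arXiv:1503.01737.

[14] P. Li, X. Li and C.-H. Zhang. Re-randomized densification for one permutation hashing and bin-wise consistent weighted sampling. *NeurIPS*, 2019.

[15] H.-T. Lin and L. Li. Support vector machinery for infinite ensemble learning. *JMLR*, 2008.

[16] Y. Lin. Tensor product space ANOVA models. *Ann. Statist.*, 2000.

[17] M. Manasse, F. McSherry and K. Talwar. Consistent weighted sampling. Microsoft Research technical report, 2010.

[18] S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.*, 2017.

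[19] A. Rudi and L. Rosasco. Generalization properties of learning with random features. *NIPS*, 2017.

[20] A. Schuler, A. Hagemeister and M. van der Laan. Highly adaptive ridge. Preprint, 2024.

[21] A. Shrivastava. Simple and efficient weighted minwise hashing. *NIPS*, 2016.

[22] A. Tripp, S. Bacallado, S. Singh and J. M. Hernández-Lobato. Tanimoto random features for scalable molecular machine learning. *NeurIPS*, 2023.

## A Proofs of Theorems

Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between lines. We write $g\otimes g$ for the kernel $g(x)g(y)$. By Schur's theorem, products of positive semidefinite kernels respect $\preceq$.

### A.1 Proof of Theorem 1

Let $\beta_i(x,y)=2-\max(x_i,y_i)=\int_1^21\{x_i<t\}1\{y_i<t\}\,dt$.

**One coordinate.** Both $1+\beta$ and $r$ have RKHS $H^1[1,2]$. Their squared norms are $g(2)^2+\|g'\|^2$ and $(\int g)^2+\pi^{-2}\|g'\|^2$, respectively. Since $|g(2)-\int g|\le\|g'\|$, comparing the norms gives

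$$r/30\preceq1+\beta\preceq3r.\tag{4}$$

For $p\ge1$ we have $\beta_i^p=\int_1^2p(2-t)^{p-1}1\{x_i<t\}1\{y_i<t\}dt\preceq p\beta_i$, and $p\le(3/2)^p$. Hence

$$\prod_{i\in u}\beta_i^{p_i}\preceq(3/2)^{\sum p_i}\prod_{i\in u}(1+\beta_i)\qquad\text{for all integers }p_i\ge0.\tag{5}$$

**Darts.** Fix a bin $B$ and draw $(i_l,t_l)$, $l\ge1$, independently and uniformly from $B\times[0,2]$. Put $O_l(x)=\prod_{j\le l}1\{x_{i_j}<t_j\}$. Then $O_{l-1}-O_l$ indicates that dart $l$ is the first one under $x$, so

$$J(x_B,y_B)=\sum_{l\ge1}\mathbb E\,(O_{l-1}-O_l)\otimes(O_{l-1}-O_l).\tag{6}$$

**Upper bound.** We have $(g-h)\otimes(g-h)\preceq2g\otimes g+2h\otimes h$ and $\mathbb E\,O_l\otimes O_l=(\frac1{2b}\sum_{i\in B}\beta_i)^l$. By Eq. (5), the sum in Eq. (6) is at most

$$4\sum_{l\ge0}(3/4)^l\prod_{i\in B}(1+\beta_i)=16\prod_{i\in B}(1+\beta_i).$$

Apply Eq. (4) and average over $B$.

**Lower bound.** For $0\le j\le k$, restrict term $l=j+1$ of Eq. (6) to the following event: the first $j$ darts have distinct coordinates and heights above $1$, and the next dart has height below $1$. This event has probability at least $2^{-j-1}j!/j^j\ge\frac12(2e)^{-j}$, and on it $O_{j+1}=0$.

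Let $\beta^{(j)}$ be the average of $\prod_{i\in v}\beta_i$ over all sets $v$ of $j$ coordinates. Averaging over $B$ gives $J_b\succeq\frac12(2e)^{-k}\sum_{j\le k}\beta^{(j)}$. Finally, by Eq. (4),

$$30^{-k}R_k\preceq\sum_{j\le k}\binom kj\beta^{(j)}\preceq2^k\sum_{j\le k}\beta^{(j)}.\qquad\square$$

### A.2 Proof of Lemma 1

For a multi-index $\nu$, let $e_\nu(x)=\prod_ie_{\nu_i}(x_i)$ and $\langle\nu\rangle=\prod_i\max(1,\nu_i)$. The *level vector* $\ell$ of $\nu$ has $\ell_i=0$ if $\nu_i=0$, and $2^{\ell_i-1}\le\nu_i<2^{\ell_i}$ otherwise. Put $|\ell|=\sum_i\ell_i$. Let $\Pi_L$ be the Lebesgue-orthogonal projection onto the $e_\nu$ with $|\ell|\le L$. We will use the elementary bound

$$\sum_{q>L}(q+1)^k2^{-q}\le(C(k+L))^k2^{-L}.\tag{7}$$

Fix a level vector $\ell$ with support $v$. Extend all functions by reflection to be $2$-periodic in each coordinate, and use the normalized measure on the torus. Let $\nabla$ be the product, over $i\in v$, of the centered differences with step $2^{-\ell_i}$ in coordinate $i$. Write $h_\nu=\langle h,e_\nu\rangle$. By Parseval's identity,

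$$\|\nabla h\|^2=\sum_\nu h_\nu^2\prod_{i\in v}4\sin^2(\pi\nu_i2^{-\ell_i-1})\ \ge\sum_{\nu\text{ of level }\ell}h_\nu^2.$$

The value $\nabla h(x)$ involves $2^{|v|}$ points, and hence at most $2^{|v|}$ of the disjoint boxes. Therefore $|\nabla h|^2\le2^{|v|}\sum_Qa_Q^2|\nabla1_Q|^2$.

The function $\nabla1_Q$ vanishes unless $Q$ constrains every coordinate of $v$. A reflected interval has at most four endpoints on a circle of length two, so $\|\nabla1_Q\|^2\le2^{|v|}2^{-|\ell|}$. Each $Q$ contributes to at most $(q+1)^k$ level vectors with $|\ell|=q$. It follows that

$$\sum_{\nu:\ |\ell|=q}h_\nu^2\le4^k(q+1)^k2^{-q}\|a\|_2^2.$$

By Eq. (7), $\|h-\Pi_Lh\|^2\le(C(k+L))^k2^{-L}\|a\|_2^2$.

Only indices $\nu$ with at most $k$ nonzero entries occur in $h$. For these, the coefficient of $e_\nu\otimes e_\nu$ in $R_k$ is at least $P_k^{-1}\langle\nu\rangle^{-2}$, and $\langle\nu\rangle\le2^{|\ell|}$. Theorem 1 thus gives

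$$\|\Pi_Lh\|_{\mathcal H}^2\le C^kP_k\sum_{|\ell|\le L}\langle\nu\rangle^2h_\nu^2\le(C(k+L))^kP_k2^L\|a\|_2^2.$$

If $\lambda P_k\le1$, choose $L\ge0$ with $2^L\le(\lambda P_k)^{-1/2}<2^{L+1}$, take $g=\Pi_Lh$, and use Eq. (2). Otherwise take $g=0$. $\square$

### A.3 Two Auxiliary Lemmas

At most $q_L=P_b(L+1)^b2^L$ indices $\nu$ have $|\ell|\le L$ and at most $b$ nonzero entries. Each of them has $e_\nu^2\le2^b$.

**Lemma 2.** *Fix $x$. For one hash with cells $Q$, let $\Delta(x)=\sum_Q(1_Q(x)-\Pi_L1_Q(x))^2$. Then*

$$\Delta(x)\le(C(L+1))^{4b},\qquad\mathbb E\Delta(x)\le(C(b+L))^b2^{-L}.$$

*Moreover, $\mathbb E\Delta(x)$ is the squared norm of the functional $g\mapsto g(x)-\Pi_Lg(x)$ on $\mathcal H$.*

*Proof.* On functions of the bin $B$, the map $g\mapsto\Pi_Lg(x)$ is integration against a function $\phi$. This $\phi$ is a sum of at most $(L+1)^b$ products of $b$ factors, one product for each level vector. Each factor is $1$ or a difference of two cosine Dirichlet kernels of degree below $2^L$, so its $L^1$ norm is at most $C(L+1)$. The cells are disjoint, so $\sqrt{\Delta(x)}\le1+\|\phi\|_{L^1}$. This proves the first bound.

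Since $\mathbb E\sum_Q1_Q\otimes1_Q=J_b$, the mean $\mathbb E\Delta(x)$ is obtained by applying the functional to both arguments of $J_b$. This is its squared norm. By Theorem 1 it is at most

$$C^b\sum_{\nu\in\mathbb N_0^b,\ |\ell|>L}\langle\nu\rangle^{-2}\le C^b\sum_{q>L}(q+1)^b2^{-q}.$$

Now apply Eq. (7). $\square$

**Lemma 3.** *Let $Z_1,\dots,Z_m$ be i.i.d. positive operators on a separable Hilbert space, with trace at most $1$, mean $S$ and average $\hat S$. Suppose $0<\lambda\le1$ and $Z_j\preceq N(S+\lambda)$ almost surely. Then $\hat S+\lambda\succeq\frac12(S+\lambda)$, except with probability at most $(14/\lambda)e^{-m/(10N)}$.*

*Proof.* We use the following inequality [18, Theorem 3.1 and Section 3.2]. Let $G_j$ be independent, centered, self-adjoint Hilbert–Schmidt operators with $\|G_j\|\le U$ and $\|\sum\mathbb EG_j^2\|\le v$. Then, for $t\ge\sqrt v+U/3$,

$$\mathbf{Pr}\Big(\big\|\sum G_j\big\|>t\Big)\le14\,\frac{\mathrm{tr}\sum\mathbb EG_j^2}{v}\,\exp\Big(-\frac{t^2/2}{v+Ut/3}\Big).$$

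Take $G_j=(S+\lambda)^{-1/2}(S-Z_j)(S+\lambda)^{-1/2}$. Then $\mathbb EG_j^2\preceq NS(S+\lambda)^{-1}$. We may use $U=N$ and $v=mN$, and the trace ratio is at most $1/\lambda$. For $m\ge6N$, take $t=m/2$. For $m<6N$ the claimed bound exceeds $1$. $\square$

### A.4 Proof of Theorem 2

**Step 1: the hashes approximate the target.** On $L^2(\mu)$, let $Z_j=\sum_Q1_Q\otimes1_Q$, summed over the cells of hash $j$. It has trace $1$, and its mean $T$ is the integral operator of $J_b$. The ridge identity $A_\lambda(h)=\lambda\langle h,(T+\lambda)^{-1}h\rangle_\mu$ gives

$$\big\|(T+\lambda)^{-1/2}Z_j(T+\lambda)^{-1/2}\big\|=\sup_{\|a\|_2=1}\lambda^{-1}A_\lambda\Big(\sum_Qa_Q1_Q\Big)\le N.$$

Here we used Lemma 1 with $k=b$, together with the trivial bound $A_\lambda(h)\le\|h\|_\mu^2$. Let $\hat T$ be the average of the $Z_j$. By Lemma 3, except with probability $\lambda^2$,

$$\min_w\big\{\|\eta-\langle w,z\rangle\|_\mu^2+\lambda\|w\|_2^2\big\}=\lambda\langle\eta,(\hat T+\lambda)^{-1}\eta\rangle_\mu\le2A_\lambda(\eta).\tag{8}$$

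Let $w_0$ be the minimizer.

**Step 2: most points have small leverage.** Given the hashes, let $\Sigma=\mathbb E\,z(X)z(X)^\top$ and

$$\mathcal B=\{x:\ z(x)^\top(\Sigma+\lambda)^{-1}z(x)>N\}.$$

We claim that $\mu(\mathcal B)\le\lambda^2$, except with probability $\lambda^2$. If $N=1/\lambda$, then $\mathcal B$ is empty because $\|z(x)\|_2=1$.

Otherwise $\lambda P_b<1$. Choose $L$ with $2^L\le(\lambda P_b)^{-1/2}<2^{L+1}$, and note that $M\ge2^L$. Fix $x$. The quantity $\tau=\|z(x)-\Pi_Lz(x)\|_2^2$ is an average of $M$ independent copies of $\Delta(x)$.

By the Chernoff bound, an average of $M$ i.i.d. variables in $[0,U]$ exceeds twice its mean plus $Ut/M$ with probability at most $e^{-t}$. Lemma 2 therefore gives, except with probability $\lambda^4$,

$$\tau\le\big(C(b+\log\tfrac1\lambda)\big)^{Cb}2^{-L}.$$

For $g=\langle w,z\rangle$, Eq. (2) and the Cauchy–Schwarz inequality give

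$$|g(x)|\le|\Pi_Lg(x)|+\sqrt\tau\|w\|_2\le\sqrt{2^bq_L\kappa}\,\|g\|_\mu+\sqrt\tau\|w\|_2.$$

Hence $\langle w,z(x)\rangle^2\le(2^bq_L\kappa+\tau/\lambda)\,w^\top(\Sigma+\lambda)w$ for all $w$. The factor in parentheses is at most $\kappa\Lambda_b\sqrt{P_b/\lambda}=N$. Thus $\mathbf{Pr}(x\in\mathcal B)\le\lambda^4$, and Markov's inequality proves the claim.

When $M=\infty$, take $z(x)=J_b(x,\cdot)$. Both steps then hold deterministically, with averages replaced by means.

**Step 3: the sample covariance.** Let $\hat\Sigma=\frac1n\sum_iz(X_i)z(X_i)^\top$. The mean $\Sigma'$ of $z(X)z(X)^\top1\{X\notin\mathcal B\}$ satisfies $\Sigma'+\lambda\succeq\frac12(\Sigma+\lambda)$, because $\mu(\mathcal B)\le\lambda/2$. Apply Lemma 3 to these truncated operators, with $2N$ in place of $N$. Except with probability $\lambda^2$,

$$\hat\Sigma+\lambda\succeq\tfrac14(\Sigma+\lambda).\tag{9}$$

Let $\mathcal G$ be the event that Eqs. (8) and (9) hold and that the test point $X$ lies outside $\mathcal B$. Its complement has probability at most $4\lambda^2$.

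**Step 4: bias and noise.** Let $\bar w$ minimize

$$F(w)=\frac1n\sum_i(\eta(X_i)-\langle w,z(X_i)\rangle)^2+\lambda\|w\|_2^2,$$

and put $\bar g=\langle\bar w,z\rangle$. Since $F$ is a nonnegative quadratic,

$$(w_0-\bar w)^\top(\hat\Sigma+\lambda)(w_0-\bar w)=F(w_0)-F(\bar w)\le F(w_0).$$

Under Eq. (9), this yields $\|\eta-\bar g\|_\mu^2\le2\|\eta-\langle w_0,z\rangle\|_\mu^2+8F(w_0)$. Given the hashes, the mean of $F(w_0)$ is the left side of Eq. (8). Therefore

$$\mathbb E\big[(\bar g(X)-\eta(X))^21_{\mathcal G}\big]\le20A_\lambda(\eta).\tag{10}$$

The noise term is $\hat g(X)-\bar g(X)=\sum_i\omega_i(Y_i-\eta(X_i))$, where $\omega_i=\frac1nz(X)^\top(\hat\Sigma+\lambda)^{-1}z(X_i)$. Given the inputs and the hashes, its summands are independent and centered. On $\mathcal G$,

$$\sum_i\omega_i^2\le\frac1nz(X)^\top(\hat\Sigma+\lambda)^{-1}z(X)\le4N/n.$$

So the noise adds at most $4\sigma^2N/n$ to Eq. (10). We always have $|\hat g|\le\|\hat w\|_2\le\lambda^{-1/2}$, so the complement of $\mathcal G$ adds at most $4\lambda^2(1+\lambda^{-1/2})^2\le12\lambda$. This proves the first bound.

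For classification, $\mathcal E(\hat g)=\mathbb E_X[|\eta|1\{\mathrm{sign}\,\hat g\ne\mathrm{sign}\,\eta\}]$. A wrong sign requires $|\bar g-\eta|\ge|\eta|/2$ or $|\hat g-\bar g|\ge\gamma/2$.

In the first case $|\eta|\le4(\bar g-\eta)^2/\gamma$, so on $\mathcal G$ it contributes at most $80A_\lambda(\eta)/\gamma$. By Hoeffding's inequality, the second case has probability at most $2e^{-\gamma^2n/(32N)}\le2\lambda^4$ on $\mathcal G$. Finally, $4\lambda^2+2\lambda^4\le3\lambda$. $\square$

### A.5 Proof of Theorem 3

By the ridge identity, $\sqrt{A_\lambda}$ is a norm bounded by $\|\cdot\|_\mu$. Applying Lemma 1 to each tree gives

$$A_\lambda(\eta)\le2\|\eta-h\|_\mu^2+2\kappa\Lambda_kV(h)^2\sqrt{\lambda P_k}.$$

In the case $\sigma=0$, put $\gamma=1$. For Eq. (3), take $\lambda=aP_b\log^a(2m)/m^2$, with $a=a(b,\kappa,\gamma)$ large. For the second claim, take $\lambda=140\log m/(\gamma^2m)$.

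If $\lambda\le1/2$, then $\log(1/\lambda)\le2\log m$ and the conditions of Theorem 2 hold. The first choice uses $N\le\kappa\Lambda_b\sqrt{P_b/\lambda}$, and the second uses $N\le1/\lambda$. Both claims follow, since $\lambda\le\sqrt{\lambda P_k}$.

If $\lambda>1/2$, then $|\hat g|\le\sqrt2$, and the error is $O(1)=O(\sqrt{\lambda P_k})$. $\square$

### A.6 Proof of Theorem 4

Constants here may depend on $b$.

Let $d(x)$ be the distance in $\mathcal H$ from $J_b(x,\cdot)$ to the span of the $J_b(X_i,\cdot)$. The prediction error at $x$ is a linear functional $\mathcal L(h)=h(x)-\sum_i\omega_ih(X_i)$. Its weights do not depend on $h$, and its norm on $\mathcal H$ is $d(x)$.

Expanding the leaf indicators writes each tree as a sum of at most $4^k$ terms with fixed coefficients in $[-1,1]$. Each term is a product $O$ of at most $k$ indicators $1\{x_i<t\}$ with independent thresholds. By Eqs. (4) and (5) and Theorem 1, $\mathbb E\,O\otimes O\preceq C\rho^kP_kJ_b$. Minkowski's inequality then gives, averaging over the thresholds,

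$$\mathbb E\,\mathcal L(h)^2\le C\rho^kP_k\,d(x)^2.$$

Take any $n+1$ points. Let $\phi_i\in\mathcal H$ be their feature vectors, and let $d_i\le1$ be the distance from $\phi_i$ to the span of the others. By exchangeability, it suffices to prove $\sum_id_i^2=\tilde O(P_b)$.

By Lemma 2, we can write $\phi_i=p_i+r_i$. The $p_i$ lie in a space of dimension at most $q_L$, and $\|r_i\|_{\mathcal H}^2\le\tau_L:=C(L+1)^b2^{-L}$.

Choose any $2q_L$ of the points. Let $E$ be the orthogonal projection of $\mathbb R^{2q_L}$ onto $\{\alpha:\sum\alpha_ip_i=0\}$. Then $E_{ii}d_i\le\|\sum_jE_{ij}r_j\|_{\mathcal H}$, so $\sum_iE_{ii}^2d_i^2\le2q_L\tau_L$. Since $\mathrm{tr}\,E\ge q_L$, we also have $\sum_iE_{ii}^2\ge q_L/2$. One of the chosen points therefore has $d_i^2\le4\tau_L$.

Thus fewer than $2q_L$ points have $d_i^2>4\tau_L$. With $L_0=\lceil\log_2(n+1)\rceil$,

$$\sum_id_i^2\le2q_0+\sum_{L=1}^{L_0}8q_L\tau_{L-1}+4(n+1)\tau_{L_0}=\tilde O(P_b).\qquad\square$$

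### A.7 Proof of Theorem 5

Split $[1,2]$ into $q$ equal intervals. In each, independently draw a uniform threshold $\theta$ and a uniform sign, and set $F(t)=\pm\mathrm{sign}(t-\theta)$ there. The function $F$ has at most $2q$ pieces.

**(a)** Take $q=\lfloor s/2\rfloor$ and $h(x)=F(x_1)$, and reveal the signs to the learner. The sample cuts the intervals into $n+q$ gaps, with lengths $G_j$ summing to $1$. Gap $j$ contains a threshold with probability $qG_j$. Given the labels, that threshold is uniform in the gap, so any classifier errs there on expected measure at least $G_j/4$. The expected error is at least

$$\frac q4\sum_jG_j^2\ge\frac q{4(n+q)}.$$

**(b)** Take $q=\lfloor s/2^k\rfloor$. Draw a uniform set $u$ of $k$ coordinates, put $i=\min u$, and let

$$h(x)=F(x_i)\prod_{j\in u\setminus\{i\}}\mathrm{sign}(x_j-3/2).$$

Split each of the $q$ intervals into $p=\lceil2m/(qP_k)\rceil$ pieces of length $\delta=1/(qp)$. For each $u$ and each piece, replace $F$ in this formula by the normalized Haar function of the piece. This gives $P_kqp\ge2m$ orthonormal functions, spanning a space $\mathcal U$.

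Such a function has nonzero inner product with $h$ only if its set is $u$ and its piece contains a threshold. In that case the mean squared inner product is $\delta/3$. Distinct coefficients are uncorrelated, since they either cannot both be nonzero or carry independent signs. Thus $\mathbb E\langle h,\psi\rangle^2=\delta/(3pP_k)$ for every unit vector $\psi\in\mathcal U$.

Projecting $h$ onto $\mathcal U\cap\mathcal V^\perp$ gives

$$\mathbb E\,\mathrm{dist}(h,\mathcal V)^2\ge(P_kqp-m)\frac{\delta}{3pP_k}\ge\frac1{6p}.$$

In both parts, some fixed $h$ does at least as badly as the average. $\square$

### A.8 Proof of Theorem 6

Constants here may depend on $D$. Center the cube at the origin. Let $B_0$ and $B_1$ be the centered balls of radii $1/4$ and $\sqrt D$. Draw $n'=\lceil2n\,\mathrm{vol}(B_1)\rceil$ uniform points in $B_1$. Let $\mathcal V\subset L^2(B_0)$ be spanned by their kernel functions and the constants.

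For a unit vector $\theta$ and $|t|\le1/4$, put $f_{\theta,t}(x)=\mathrm{sign}(\langle\theta,x\rangle-t)$. An isometry takes $f$ to $f_{\theta,t}$ and takes the cube to a cube centered at $t\theta$. This cube contains $B_0$ and lies in $B_1$.

Except with probability $e^{-n/4}$, the moved cube receives at least $n$ of the points. Conditionally, the first $n$ of them are i.i.d. uniform in it. Since $K$ is invariant under isometries,

$$\mathbb E\,\mathrm{dist}_{L^2(B_0)}(f_{\theta,t},\mathcal V)^2\le\varepsilon_n(K)+e^{-n/4}.\tag{11}$$

Let $\mathcal U$ be spanned by $2(n'+1)$ disjointly supported copies, inside $B_0$, of a smooth mean-zero bump of width $cn^{-1/D}$. Every unit vector $u\in\mathcal U$ satisfies $\|\mathrm{grad}\,u\|\le Cn^{1/D}$.

The function $t\mapsto\langle f_{\theta,t},u\rangle$, considered for all real $t$, vanishes for $|t|>1/4$. Its Fourier transform at $\tau$ has modulus $2|\hat u(\tau\theta)|/|\tau|$. For uniform $\theta$ and uniform $t\in[-1/4,1/4]$, Plancherel's identity and polar coordinates give

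$$\mathbb E\langle f_{\theta,t},u\rangle^2=c\int|\hat u(\xi)|^2\|\xi\|_2^{-D-1}d\xi\ \ge\ c\|\mathrm{grad}\,u\|^{-D-1}\ge cn^{-1-1/D}.$$

The first inequality is Jensen's, applied to the probability measure proportional to $|\hat u|^2$.

The space $\mathcal U\cap\mathcal V^\perp$ has dimension at least $n'+1$. So the average over $\theta$ and $t$ of the left side of Eq. (11) is at least $cn^{-1/D}$. This proves the theorem for $n\ge n_0(D)$. Smaller $n$ follow because $\varepsilon_n$ is nonincreasing. $\square$

### A.9 Proof of Theorem 7

Constants here may depend on $p$. With probability at least $1/2$, we construct a function of bounded norm that is orthogonal to the constants and to all $J(X_l,\cdot)$, and has inner product at least $cn^{-1/4}$ with $f$. The theorem then follows from the Cauchy–Schwarz inequality.

Put $r=p+1$, so that $D^r=nD$. For $v\subset\{2,\dots,D\}$ with $|v|=r$, let $e_v=\prod_{i\in v}e_1(x_i)$. These orthonormal functions span a space $\mathcal U$ of dimension $\binom{D-1}r\ge cnD$, which is orthogonal to $1$ and to $f$. Let $\Phi(y)$ be the projection of $J(y,\cdot)$ onto $\mathcal U$.

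**Step 1: regularity of $\Phi$.** Write $J(y,x)=F/G-1$, where $F=\sum_i(x_i+y_i)$ and $G=\sum_i\max(x_i,y_i)$. Both lie in $[D,4D]$. With $\chi_i=1\{x_i>y_i\}$, the mixed derivative in $x_v$ is

$$\partial_vJ=(-1)^r\Big[r!\,\frac F{G^{r+1}}\prod_{i\in v}\chi_i-\frac{(r-1)!}{G^r}\sum_{i\in v}\prod_{j\in v\setminus\{i\}}\chi_j\Big].$$

The function $e_1$ has a bounded antiderivative that vanishes at both endpoints. Integrating by parts in each coordinate of $v$ gives $|\langle\Phi(y),e_v\rangle|\le CD^{-r}$ and

$$|\langle\Phi(y)-\Phi(y'),e_v\rangle|\le CD^{-r}\Big(\sum_{i\in v}|y_i-y_i'|+\frac{\|y-y'\|_1}D\Big).$$

Summing squares over $v$, we obtain

$$\|\Phi(y)\|^2\le CD^{-r},\qquad\|\Phi(y)-\Phi(y')\|^2\le CD^{-r-1}\|y-y'\|_2^2.\tag{12}$$

**Step 2: $\Phi(X)$ avoids small subspaces.** Let $T$ be the integral operator of $J$. For a unit vector $u\in\mathcal U$, Theorem 1 with $k=r$ gives

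$$\mathbb E\langle\Phi(X),u\rangle^2=\|Tu\|^2\ge\langle u,Tu\rangle^2\ge cD^{-2r}.$$

Hence $\mathbb E\,\mathrm{dist}(\Phi(X),\mathcal W)^2\ge cD^{-r}$ for every fixed subspace $\mathcal W\subset\mathcal U$ of dimension at most $2n$.

By Eq. (12), this distance is a $CD^{-(r+1)/2}$-Lipschitz function of $X$. The uniform measure on the cube is a $1$-Lipschitz image of Gaussian measure, so Gaussian concentration gives

$$\mathbf{Pr}\big(\mathrm{dist}(\Phi(X),\mathcal W)^2<c_1D^{-r}\big)\le2e^{-cD}\tag{13}$$

for some $c_1>0$. Changing the first coordinate moves the distance by only $O(D^{-(r+1)/2})$. After decreasing $c_1$, Eq. (13) therefore also holds conditionally on that coordinate.

**Step 3: a local test function.** Let $\delta=c_2n^{-1/2}$, with $c_2$ small. Let $\psi(t)=\mathrm{sign}(t)-\frac32t$ on $[-1,1]$ and $\psi=0$ elsewhere. It is orthogonal to all polynomials of degree at most two. Put

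$$u_0(x)=\delta^{-1/2}\psi\big((x_1-3/2)/\delta\big).$$

Then $\|u_0\|\le1$, $\langle u_0,1\rangle=0$ and $\langle u_0,f\rangle=\sqrt\delta/2$.

Let $S=\{l:|X_{l,1}-3/2|\le\delta\}$ and $a_l=\langle u_0,J(X_l,\cdot)\rangle$. As a function of $x_1$, $J(X_l,x)$ is $(C/D)$-Lipschitz. On either side of $X_{l,1}$, its third derivative is at most $C/D^3$ in absolute value. Hence

$$|a_l|\le C\delta^{3/2}/D\quad(l\in S),\qquad|a_l|\le C\delta^{7/2}/D^3\quad(l\notin S).$$

It remains to cancel these inner products with elements of $\mathcal U$ of bounded norm.

**Step 4: points outside $S$.** By Eq. (13) and a union bound, with probability $1-o(1)$ every $\Phi(X_l)$ has squared distance at least $c_1D^{-r}$ from the span of the others. There are then dual vectors $u_l\in\mathcal U$ with $\langle u_l,\Phi(X_j)\rangle=1\{j=l\}$ and $\|u_l\|\le C\sqrt{nD}$. The vector $u'=\sum_{l\notin S}a_lu_l$ satisfies

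$$\|u'\|\le Cn^{3/2}\delta^{7/2}=o(1).$$

**Step 5: points in $S$.** Condition on $S$ and on the points outside it. The remaining points are i.i.d. Let $\Gamma$ be the second-moment operator of their images under $\Phi$. By Eq. (12), $\mathrm{tr}\,\Gamma\le CD^{-r}$.

Let $\mathcal W$ be spanned by the top $n$ eigenvectors of $\Gamma$ and by the $\Phi(X_l)$ with $l\notin S$. For $l\in S$, let $\phi_l$ be the projection of $\Phi(X_l)$ onto $\mathcal U\cap\mathcal W^\perp$. Its second-moment operator has norm at most $\mathrm{tr}\,\Gamma/n$. Therefore

$$\mathbb E\langle\phi_l,\phi_j\rangle^2\le CD^{-2r}/n\qquad(l\ne j).$$

Since $\mathbb E|S|(|S|-1)\le4n^2\delta^2$, the off-diagonal part of the Gram matrix of the $\phi_l$ has expected squared Frobenius norm at most $Cc_2^2D^{-2r}$. By Eq. (13), all its diagonal entries are at least $c_1D^{-r}$ with probability $1-o(1)$. For small $c_2$, the Gram matrix is therefore at least $\frac12c_1D^{-r}I$ with probability at least $0.8$. Also, $|S|\le20n\delta$ with probability at least $0.9$.

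On these events, there is $u''\in\mathcal U\cap\mathcal W^\perp$ with $\langle u'',\Phi(X_l)\rangle=a_l$ for $l\in S$, and

$$\|u''\|^2\le CD^r\sum_{l\in S}a_l^2\le CnD\cdot n\delta^4/D^2=O(1/D).$$

With probability at least $1/2$, both constructions succeed. The function $u=u_0-u'-u''$ is then orthogonal to $1$ and to every $J(X_l,\cdot)$. It satisfies $\|u\|\le2$ and $\langle u,f\rangle=\sqrt\delta/2$. Hence $\varepsilon_n(J)\ge\delta/32$. $\square$
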